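# Well-Posedness of KKT Systems in Composite Optimization without Degree Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich, Tang and Wang characterized the Aubin property of the KKT solution mapping at a local minimizer of a composite problem by strong regularity, full stability and second-order conditions. Their proof rests on the topology of discrete open mappings. This paper replaces that argument by the maximization of one explicit function over a compact piece of the KKT graph. The new proof needs twice epi-differentiability at the reference pair only, and it gives the equivalence with strong regularity without cone reducibility. The remaining characterizations are derived directly from a uniform growth inequality. One implication of the original statement, from tilt stability back to the Aubin property, is false under parabolic regularity alone. We give a counterexample and prove that implication under $\mathcal C^2$-cone reducibility.

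## 1 Introduction

The subject of this paper is the *composite optimization* problem

$$\min_{x\in\mathbb R^n}\ \varphi(x):=h(x)+g(F(x)),\tag{1.1}$$

where $h:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ are of class $\mathcal C^2$, and $g:\mathbb R^m\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous and convex. Its *canonical perturbation* is

$$\min_{x\in\mathbb R^n}\ f(x,b)-\langle a,x\rangle,\qquad f(x,b):=h(x)+g(F(x)+b).\tag{1.2}$$

With $L(x,u):=h(x)+\langle u,F(x)\rangle$, the *KKT system* of (1.2) reads

$$\nabla_xL(x,u)=a,\qquad u\in\partial g(F(x)+b).\tag{1.3}$$

Its solution mapping $S:(a,b)\mapsto\{(x,u)\}$ is the inverse of

$$\Phi(x,u):=\big(\nabla_xL(x,u),\ \partial g^*(u)-F(x)\big).$$

Robinson's *strong regularity* [24] makes $S$ locally single-valued and Lipschitzian. The *Aubin property* asks for Lipschitzian behavior but allows several solutions. Dontchev and Rockafellar [8] proved that the two notions coincide for polyhedral constraints. At local minimizers, the same was shown for second-order cone programs in [5] and for semidefinite programs in [4]. Ma and Sun [16] used degree theory to treat all $\mathcal C^2$-cone reducible sets, without local optimality.

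For problem (1.1), Mordukhovich, Tang and Wang [20, Theorems 5.1 and 5.2] gave a list of conditions equivalent to the Aubin property. Their decisive step passes to a Moreau envelope and combines three results:

- Fusek's theorem on isolated zeros [12];
- Rabinowitz's computation of the index at a minimizer [23];
- the homological inverse mapping theorem [1], which rests on the Černavskiĭ–Väisälä theorem.

Two later works are close to ours. Gfrerer and Outrata [13] obtained the equivalence at local minimizers under an additional condition that is necessary for variational sufficiency. Ouyang and Milzarek [21] proved the definable case of the related conjecture in [11], using degree theory and stratifications.

The proof below starts from a calculus observation. If $\varphi$ is smooth and $\xi$ is fixed, the function

$$x\mapsto\varphi(x)+\langle\nabla\varphi(x),\xi-x\rangle$$

has gradient $\nabla^2\varphi(x)(\xi-x)$. When the Hessians are nonsingular, an interior maximum can occur only at $x=\xi$. In that case every tangent plane lies below $\varphi$ at $\xi$. Theorem 3.1 carries this out for (1.3). The Aubin property replaces nonsingularity, and Euler's identity for homogeneous functions keeps the maximum off the boundary. To our knowledge this argument is new. The supporting lemmas are variants of known facts; they are credited where they appear and proved in full. No result of [1, 12, 13, 16, 20, 21, 23] is used.

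We recover every implication of [20, Theorems 5.1 and 5.2], several under weaker assumptions, except one that is false. Tilt stability and the second-order qualification condition do not imply the Aubin property under parabolic regularity alone (Example 5.1). The implication holds under cone reducibility, and also when tilt stability is replaced by full stability. Compare [13], where the tilt characterization is obtained under an additional chain rule.

Section 2 collects definitions and standard facts. Section 3 derives uniform growth from the Aubin property. Section 4 deals with the qualification conditions. Section 5 contains the main theorems, and Section 6 concludes.

All norms are Euclidean and $t_+:=\max\{t,0\}$. For a convex cone $C$ we write $\operatorname{lin}C:=C\cap(-C)$. Other notation follows [25].

## 2 Preliminaries from Variational Analysis

We write $\widehat N$ and $N$ for the regular and limiting normal cones, $\widehat\partial$ for the regular subdifferential, and $dg$ for the subderivative. The *coderivative* of a multifunction $T$ is

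$$D^*T(\bar w,\bar v)(d):=\{v\mid(v,-d)\in N_{\operatorname{gph}T}(\bar w,\bar v)\}.$$

Fix $(\bar x,\bar u)\in S(0,0)$ and put

$$\bar y:=F(\bar x),\quad A:=\nabla F(\bar x),\quad H:=\nabla^2_{xx}L(\bar x,\bar u),\quad \mathcal D:=D^*(\partial g)(\bar y,\bar u).$$

**Definition 2.1.**

**(i)** $S$ has the *Aubin property* if there is $\kappa\ge0$ such that
$$\operatorname{dist}\big((x,u),S(a',b')\big)\le\kappa\|(a',b')-(a,b)\|$$
for all $(a,b),(a',b')$ near the origin and all $(x,u)\in S(a,b)$ near $(\bar x,\bar u)$.

**(ii)** $\Phi$ is *strongly metrically regular* if $S$ has a single-valued Lipschitzian localization around the origin for $(\bar x,\bar u)$.

**(iii)** $(\bar x,\bar u)$ is *strongly regular* if (ii) holds after the smooth part of $\Phi$ is replaced by its linearization at $(\bar x,\bar u)$.

Let $m_\delta(a,b)$ and $M_\delta(a,b)$ be the optimal value and the solution set of (1.2) restricted to $\|x-\bar x\|\le\delta$. The solution set is taken to be empty when the value is $\infty$. Put

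$$\widehat M_\delta(a,b):=\{(x,u)\in S(a,b)\mid x\in M_\delta(a,b),\ \|u-\bar u\|\le\delta\}.$$

**Definition 2.2** ([22, 15, 2]). Let $\delta>0$ and $\bar x\in M_\delta(0,0)$.

**(i)** $\bar x$ is *tilt-stable* if $M_\delta(\cdot,0)$ is single-valued and Lipschitzian near $0$.

**(ii)** $\bar x$ is *fully stable* if, near $(0,0)$, $M_\delta$ is single-valued and both $M_\delta$ and $m_\delta$ are Lipschitzian.

**(iii)** $(\bar x,\bar u)$ is *fully stable* if (ii) holds with $\widehat M_\delta$ in place of $M_\delta$.

As usual, the neighborhoods may depend on $\delta$. We shall establish these properties for all small $\delta$ and use them for one $\delta$ only.

**Definition 2.3** ([3]). The function $g$ is *$\mathcal C^2$-cone reducible* at $\bar y$ if $\operatorname{epi}g=\Xi^{-1}(K)$ near $\bar p:=(\bar y,g(\bar y))$. Here $K$ is a pointed closed convex cone, and $\Xi$ is a $\mathcal C^2$ mapping with $\Xi(\bar p)=0$ and $\nabla\Xi(\bar p)$ surjective.

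The *second-order qualification condition* (SOQC) and *constraint nondegeneracy* are, respectively,

$$\ker A^T\cap\mathcal D(0)=\{0\},\tag{2.1}$$

$$\operatorname{rge}A+\operatorname{lin}\{d\mid dg(\bar y)(d)=\langle\bar u,d\rangle\}=\mathbb R^m.\tag{2.2}$$

The *kernel condition* is

$$0\in Hd+A^T\mathcal D(Ad)\ \Longrightarrow\ d=0.\tag{2.3}$$

The *second-order subdifferential condition* asks for $\sigma>0$ such that

$$\langle Hd,d\rangle+\langle v,Ad\rangle\ge\sigma\|d\|^2\quad\text{for all }d\in\mathbb R^n,\ v\in\mathcal D(Ad).\tag{2.4}$$

Besides elementary convex analysis, the proof of Theorem 5.1 uses the following standard facts.

**(F1)** If $T$ has closed graph, then $T^{-1}$ has the Aubin property at $\bar v$ for $\bar w$ if and only if $0\in D^*T(\bar w,\bar v)(d)$ implies $d=0$. This is the Mordukhovich criterion. Adding a $\mathcal C^1$ mapping $\psi$ to $T$ adds $\nabla\psi(\bar w)^T$ to the coderivative [25, 9.40 and 10.43].

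**(F2)** Let $T$ be maximal monotone. Then $\langle v,d\rangle\ge0$ whenever $v\in D^*T(\bar w,\bar v)(d)$ [22, Theorem 2.1]. If $T^{-1}$ has the Aubin property at a point, it has a single-valued Lipschitzian localization there [9, Theorem 3G.5].

**(F3)** Properties (ii) and (iii) of Definition 2.1 are equivalent [24], [9, Section 3G].

**(F4)** If $a\in\widehat\partial_xf(x,b)$ and $\ker\nabla F(x)^T\cap N_{\operatorname{dom}g}(F(x)+b)=\{0\}$, then (1.3) holds for some $u$ [25, 10.6].

**(F5)** A vector $(a,-1)$ is a regular normal to $\operatorname{epi}\psi$ at $(x,c)$ if and only if $c=\psi(x)$ and $a\in\widehat\partial\psi(x)$. If $C$ is closed, $\Xi$ is $\mathcal C^1$ and $\nabla\Xi(p)$ is surjective, then
$$\widehat N_{\Xi^{-1}(C)}(p)=\nabla\Xi(p)^T\widehat N_C(\Xi(p)),$$
and the tangent cone to $\Xi^{-1}(C)$ is the preimage under $\nabla\Xi(p)$ of the tangent cone to $C$ [25, 8.9 and 6.7].

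**Normalization.** Replace $h$ by $L(\cdot,\bar u)-L(\bar x,\bar u)$, $F$ by $F-\bar y$, and $g$ by $g(\bar y+\cdot)-g(\bar y)-\langle\bar u,\cdot\rangle$. Then translate $x$ and $u$. This changes $f$ by an affine function of $b$ and affects none of the properties considered in this paper. From now on we therefore assume

$$\bar x=0,\quad\bar u=0,\quad F(0)=0,\quad h(0)=0,\quad\nabla h(0)=0,\quad g\ge g(0)=0.\tag{2.5}$$

Let $\mathcal G$ be the closed set of all $z=(a,b,x,u)$ satisfying (1.3). For $u\in\partial g(y)$ and $u'\in\partial g(y')$, the subgradient inequalities give

$$|g(y)-g(y')|\le\max\{\|u\|,\|u'\|\}\,\|y-y'\|.\tag{2.6}$$

Hence $z\mapsto f(x,b)$ is locally Lipschitzian on $\mathcal G$. The subgradient inequality also gives $f(\xi,b)-f(x,b)\ge L(\xi,u)-L(x,u)$ for $z\in\mathcal G$. Thus there is $r>0$ with

$$f(\xi,b)\ge f(x,b)+\langle a,\xi-x\rangle-r\|\xi-x\|^2\quad\text{for }z\in\mathcal G,\ \|z\|\le1,\ \|\xi\|\le1.\tag{2.7}$$

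## 3 Uniform Growth from the Aubin Property

The main task is to reverse the sign of the quadratic term in (2.7). We say that *uniform growth* holds if there is $\sigma>0$ such that

$$f(\xi,b)\ge f(x,b)+\langle a,\xi-x\rangle+\sigma\|\xi-x\|^2\quad\text{for all }z\in\mathcal G\text{ near }0\text{ and all }\xi\text{ near }0.\tag{3.1}$$

Under (2.5), half the second subderivative of $g$ at the reference pair is

$$q(d):=\liminf_{t\downarrow0,\ d'\to d}\frac{g(td')}{t^2}.$$

This function is nonnegative and positively homogeneous of degree two. The function $g$ is *twice epi-differentiable* at $\bar y$ for $\bar u$ if for all $d$ and all $t_k\downarrow0$ there are $d_k\to d$ with $g(t_kd_k)/t_k^2\to q(d)$.

Assumption **(A1)** of [20] requires parabolic regularity and parabolic epi-differentiability of $g$ around $\bar y$. We need it at the reference pair only. There it says that, whenever $dg(0)(d)=0$, the parabolic subderivative $d^2g(0)(d,\cdot)$ has two properties:

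- $\inf_w d^2g(0)(d,w)=2q(d)$;
- for all $w$ and all $t_k\downarrow0$ there are $w_k\to w$ with $2g(t_kd+\tfrac12t_k^2w_k)/t_k^2\to d^2g(0)(d,w)$.

The first lemma is known; see [17, 18].

**Lemma 3.1.** *If $g$ satisfies (A1), or is $\mathcal C^2$-cone reducible at $\bar y$, then $g$ is twice epi-differentiable at $\bar y$ for $\bar u$.*

*Proof.* If $q(d)=\infty$, take $d_k=d$. So let $q(d)<\infty$, which forces $dg(0)(d)=0$. Under (A1), the sequences $d_k=d+\frac12t_kw_k$ produce limits arbitrarily close to $q(d)$, and a diagonal sequence attains $q(d)$.

In the reducible case, (F5) gives $\mu\in K^\circ$ with $\nabla\Xi(0)^T\mu=(0,-1)$. By Taylor's formula there is a quadratic form $Q$ such that

$$c=Q(p)-\langle\mu,\Xi(p)\rangle+o(\|p\|^2)\quad\text{for }p=(y,c).$$

Take points $p=(td',g(td'))$ along a sequence realizing $q(d)$. Then $p/t\to(d,0)$ and $\Xi(p)\in K$. Hence $q(d)\ge Q(d,0)$ and $\eta:=\nabla\Xi(0)(d,0)\in K$. Note that $\langle\mu,\eta\rangle=0$.

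Since $\nabla\Xi(0)$ is surjective, there is a curve $(y(t),c(t))=t(d,0)+o(t)$ that $\Xi$ maps to $t\eta$. For small $t>0$ this curve lies in $\operatorname{epi}g$, so

$$g(y(t))\le c(t)=t^2Q(d,0)+o(t^2).$$

Take $d_k=y(t_k)/t_k$. ∎

The second lemma is an asymptotic form of Euler's identity; compare [6, Lemma 3.6].

**Lemma 3.2.** *If $g$ is twice epi-differentiable at $\bar y$ for $\bar u$, then*

$$\langle a,x\rangle=2\varphi(x)+o(\|z\|^2)\quad\text{for }z=(a,0,x,u)\in\mathcal G.$$

*Proof.* Take nonzero points $z_k\to0$ of this form, and put $t_k:=\|z_k\|$ and $y_k:=F(x_k)$. Since $0\le g(y_k)\le\langle u_k,y_k\rangle$, we may pass to a subsequence with

$$(y_k,u_k)/t_k\to(d,v),\qquad g(y_k)/t_k^2\to\gamma\in\mathbb R.$$

Clearly $q(d)\le\gamma$. Given $\lambda>0$, choose $d_k\to\lambda d$ with $g(t_kd_k)/t_k^2\to q(\lambda d)$. The inequality $g(t_kd_k)\ge g(y_k)+\langle u_k,t_kd_k-y_k\rangle$ then yields

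$$\lambda^2\gamma\ge q(\lambda d)\ge\gamma+(\lambda-1)\langle v,d\rangle.$$

The outer terms agree at $\lambda=1$, so their derivatives agree there: $\langle v,d\rangle=2\gamma$. As the sequence was arbitrary, $\langle u,F(x)\rangle=2g(F(x))+o(\|z\|^2)$.

Finally, $\langle a,x\rangle=\langle\nabla h(x),x\rangle+\langle u,\nabla F(x)x\rangle$. By (2.5) we have $\langle\nabla h(x),x\rangle=2h(x)+o(\|x\|^2)$ and $\nabla F(x)x=F(x)+o(\|x\|)$, and the claim follows. ∎

The next theorem takes the place of the topological argument.

**Theorem 3.1.** *Let $\bar x$ be a local minimizer of (1.1), and let $g$ be twice epi-differentiable at $\bar y$ for $\bar u$. If $S$ has the Aubin property, then uniform growth (3.1) holds.*

*Proof.* The Aubin property gives $\ell\ge1$ and $\delta_0\in(0,1)$ with the following property. If $z\in\mathcal G$, $\|z\|\le\delta_0$ and $a'$ is close to $a$, then

$$\text{there is }z'=(a',b,x',u')\in\mathcal G\ \text{ with }\ \|z'-z\|\le\ell\|a'-a\|.\tag{3.2}$$

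Fix $\sigma>0$ with $4\ell\sigma\le1$ and $32\ell^2\sigma(r+\sigma)\le1$.

On the slice $b=0$ of $\mathcal G$, Lemma 3.2 gives $\varphi(x)-\langle a,x\rangle=-\varphi(x)+o(\|z\|^2)$. Since $\varphi\ge0$ near $0$, we can fix $\delta\in(0,\delta_0]$ such that

$$\varphi(x)-\langle a,x\rangle<\sigma\delta^2\quad\text{whenever }z=(a,0,x,u)\in\mathcal G,\ \|z\|=\delta.\tag{3.3}$$

Suppose that (3.1) fails for this $\sigma$ along sequences $z_k=(a_k,b_k,x_k,u_k)\to0$ in $\mathcal G$ and $\xi_k\to0$. Define

$$\Psi_k(z):=f(x,b)+\langle a,\xi_k-x\rangle+\sigma\|\xi_k-x\|^2-2\sigma\big(\|z\|-\|z_k\|\big)_+^2 .$$

For large $k$, this function attains its maximum over the compact set $\{z\in\mathcal G\mid b=b_k,\ \|z\|\le\delta\}$ at some point $\hat z_k$. We have

$$\Psi_k(\hat z_k)\ge\Psi_k(z_k)>f(\xi_k,b_k),\qquad\Psi_k(z_k)\to0.\tag{3.4}$$

*Step 1: $\|\hat z_k\|<\delta$ for large $k$.* Otherwise $(\hat z_k)$ has a cluster point $z=(a,0,x,u)\in\mathcal G$ with $\|z\|=\delta$. Passing to the limit in (3.4) gives

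$$0\le\varphi(x)-\langle a,x\rangle+\sigma\|x\|^2-2\sigma\delta^2,$$

which contradicts (3.3).

*Step 2: first variation.* Fix a large $k$ and write

$$\hat z_k=z=(a,b,x,u),\qquad\xi:=\xi_k,\qquad e:=\xi-x,\qquad\rho:=(\|z\|-\|z_k\|)_+.$$

For small $t>0$, apply (3.2) with $a'=a+te$. The resulting point $z'$ satisfies $\|z'-z\|\le\ell t\|e\|$, so it is admissible in the maximization by Step 1. Inequality (2.7), with $x'$ in place of $\xi$, gives

$$f(x',b)+\langle a',\xi-x'\rangle\ge f(x,b)+\langle a,e\rangle+t\|e\|^2-O(t^2).$$

The triangle inequality gives

$$\|\xi-x'\|^2\ge\|e\|^2-2\ell t\|e\|^2,\qquad(\|z'\|-\|z_k\|)_+^2\le\rho^2+2\ell t\rho\|e\|+O(t^2).$$

Insert these estimates into $\Psi_k(z')\le\Psi_k(z)$, divide by $t$, and let $t\downarrow0$. The result is

$$(1-2\ell\sigma)\|e\|^2\le4\ell\sigma\rho\|e\|,\qquad\text{so}\qquad\|e\|\le8\ell\sigma\rho.$$

*Step 3: the maximal value.* By (2.7), Step 2 and the choice of $\sigma$,

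$$\Psi_k(z)-f(\xi,b)\le(r+\sigma)\|e\|^2-2\sigma\rho^2\le2\sigma\rho^2\big(32\ell^2\sigma(r+\sigma)-1\big)\le0.$$

This contradicts (3.4). ∎

## 4 Second-Order Qualification and Nondegeneracy

Put $V:=\operatorname{span}\partial g(0)$. The subderivative $dg(0)$ is the support function of $\partial g(0)$, and this set contains $0$. Hence the lineality space in (2.2) is $V^\perp$, and nondegeneracy means

$$\ker A^T\cap V=\{0\}.\tag{4.1}$$

The next lemma controls the multipliers. Part (a) is a variant of [13, Theorem 3.1]; for part (b), compare [14].

**Lemma 4.1.** *Suppose that SOQC holds.*

**(a)** *There is $C>0$ such that $\|u-u'\|\le C(\|a-a'\|+\|x-x'\|)$ for all $z,z'\in\mathcal G$ near $0$ with $b=b'$.*

**(b)** *Nondegeneracy holds.*

**(c)** *If $(a_k,b_k,x_k)\to0$ and $a_k\in\widehat\partial_xf(x_k,b_k)$, then there are $u_k\to0$ with $(a_k,b_k,x_k,u_k)\in\mathcal G$ for large $k$.*

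*Proof.* (a) The mapping $T:=AA^T+\partial g^*$ is maximal monotone. Let $0\in D^*T(0,0)(w)$, that is, $-AA^Tw\in D^*(\partial g^*)(0,0)(w)$. By (F2), $A^Tw=0$. The inclusion then says that $-w\in\mathcal D(0)$, so $w=0$ by SOQC.

By (F1) and (F2), $T^{-1}$ has a single-valued Lipschitzian localization, with some constant $\kappa$. Since $AA^Tu+F(x)+b\in T(u)$ on $\mathcal G$, we get

$$\|u-u'\|\le\kappa\|AA^T(u-u')+F(x)-F(x')\|.$$

The equation in (1.3) gives $A^T(u-u')=a-a'+O(\|x-x'\|)+o(\|u-u'\|)$ as $z,z'\to0$. Substituting proves (a).

(b) Let $w\in\ker A^T\cap V$, and choose $u$ near $0$ in the relative interior of $\partial g(0)$. Then $(A^Tu,0,0,u+tw)\in\mathcal G$ for all small $|t|$. By (a), $w=0$.

(c) Since $g\ge0$, we have $N_{\operatorname{dom}g}(0)\subset\partial g(0)$. By (b), the set $\ker A^T\cap N_{\operatorname{dom}g}(0)$ contains no unit vector. If the qualification condition in (F4) failed for infinitely many $k$, normalizing and passing to the limit would produce such a vector. So multipliers $u_k$ exist for large $k$.

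These multipliers satisfy $\langle u_k,y-F(x_k)-b_k\rangle\le g(y)$ for all $y$, and $\nabla F(x_k)^Tu_k\to0$. If $\|u_k\|\to\infty$ along a subsequence, a cluster point of $u_k/\|u_k\|$ would again be such a unit vector. Thus $(u_k)$ is bounded. Its cluster points lie in $\ker A^T\cap\partial g(0)=\{0\}$. ∎

Under cone reducibility and nondegeneracy, a change of variables removes the parameter $b$. This is the reduction idea of [3]; see also [19].

**Lemma 4.2.** *Suppose that $g$ is $\mathcal C^2$-cone reducible at $\bar y$ and that nondegeneracy holds.*

**(a)** *SOQC holds.*

**(b)** *If (3.1) holds for the points of $\mathcal G$ with $b=0$, then uniform growth holds.*

*Proof.* The tangent cone to $\operatorname{epi}g$ at $0$ is $\operatorname{epi}dg(0)=\nabla\Xi(0)^{-1}(K)$. Since $K$ is pointed, comparing lineality spaces gives

$$\ker\nabla\Xi(0)=V^\perp\times\{0\}.\tag{4.2}$$

(a) By (4.1), it suffices to show that $\mathcal D(0)\subset V$. Let $v\in\mathcal D(0)$ and $e\in V^\perp$. Take regular normals $(v_k,-w_k)\to(v,0)$ to $\operatorname{gph}\partial g$ at points $(y_k,u_k)\to0$. Put $p_k:=(y_k,g(y_k))$, so that $p_k\to0$. By (F5), $(u_k,-1)=\nabla\Xi(p_k)^T\mu_k$ with a bounded sequence $\mu_k\in N_K(\Xi(p_k))$.

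By (4.2) and the surjectivity of $\nabla\Xi(0)$, there are $\mathcal C^1$ curves $p_k(t)$ such that

$$p_k(0)=p_k,\qquad\Xi(p_k(t))=\Xi(p_k),\qquad\dot p_k(0)\to(e,0).$$

The vector $\nabla\Xi(p_k(t))^T\mu_k$ is normal to $\operatorname{epi}g$ at $p_k(t)$. Rescale it so that its last entry is $-1$. This gives a $\mathcal C^1$ curve $(y_k(t),u_k(t))$ in $\operatorname{gph}\partial g$ through $(y_k,u_k)$, with $\dot y_k(0)\to e$ and $\dot u_k(0)$ bounded.

Regular normality gives $\langle v_k,\dot y_k(0)\rangle\le\langle w_k,\dot u_k(0)\rangle$, and in the limit $\langle v,e\rangle\le0$. As $e\in V^\perp$ was arbitrary, $v\in V$.

(b) Put $E_b:=\operatorname{epi}f(\cdot,b)$. We first show that, for some $\sigma'>0$,

$$\langle\nu,p'-p\rangle\le-2\sigma'\|p'-p\|^2\tag{4.3}$$

whenever $p,p'\in E_0$ are near $0$ and $\nu\in\widehat N_{E_0}(p)$ is near $(0,-1)$.

By (F5), $p=(x,\varphi(x))$ and $\nu=\lambda(a,-1)$, where $\lambda\ge\frac12$ and $a\in\widehat\partial\varphi(x)$ is small. By part (a) and Lemma 4.1(c), the pair $(a,x)$ has a small multiplier, so (3.1) applies. For $p'=(\xi,c)$, put $\tau:=c-\varphi(x)-\langle a,\xi-x\rangle$. Then $\sigma\|\xi-x\|^2\le\tau\le1$, and therefore

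$$\|p'-p\|^2\le3\|\xi-x\|^2+2\tau^2\le(3/\sigma+2)\tau.$$

Since $\langle\nu,p'-p\rangle=-\lambda\tau$, this proves (4.3).

For $p=(x,c)$, let $G_b(p):=\Xi(F(x)+b,\,c-h(x))$. Then $E_b=G_b^{-1}(K)$ near $0$. By (2.2) and (4.2), $\nabla G_0(0)$ is surjective. Choose a linear mapping $R$ such that $(G_0,R)$ is a local diffeomorphism at $0$, and set

$$\theta_b:=(G_0,R)^{-1}\circ(G_b,R).$$

For $(p,b)$ near $0$, we have $p\in E_b$ if and only if $\theta_b(p)\in E_0$. Moreover, $\theta_b(p)$ is $\mathcal C^2$ in $(p,b)$ and $\theta_0$ is the identity. Hence $\nabla\theta_b(p)\to I$ and $\nabla^2\theta_b(p)\to0$ as $(p,b)\to0$.

Let $z\in\mathcal G$ be near $0$ and put $p:=(x,f(x,b))$. By (2.7), $(a,-1)\in\widehat N_{E_b}(p)$. By (F5), $(a,-1)=\nabla\theta_b(p)^T\nu$ for some $\nu\in\widehat N_{E_0}(\theta_b(p))$ near $(0,-1)$. On a sufficiently small fixed neighborhood, Taylor's formula and (4.3) give, for all $p'\in E_b$,

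$$\langle(a,-1),p'-p\rangle\le\langle\nu,\theta_b(p')-\theta_b(p)\rangle+\tfrac{\sigma'}2\|p'-p\|^2\le-\sigma'\|p'-p\|^2.$$

With $p'=(\xi,f(\xi,b))$, this yields (3.1) with constant $\sigma'$, provided that $|f(\xi,b)|\le\varepsilon$ for some fixed $\varepsilon>0$. For $\xi$ near $0$, the only other possibility is $f(\xi,b)>\varepsilon$, because $f(\xi,b)\ge h(\xi)$. In that case (3.1) holds because its right-hand side is close to $0$. ∎

## 5 Equivalent Well-Posedness Properties of KKT Systems

Two more lemmas connect uniform growth with the remaining properties. The first is the familiar conjugate-function argument from the theory of tilt and full stability [22, 15, 10].

**Lemma 5.1.** *Let $B$ be either $\{0\}$ or a neighborhood of $0\in\mathbb R^m$, and let $U$ be an open ball around $0\in\mathbb R^n$. Suppose that $M_\delta$ has a Lipschitzian selection $s$ on $U\times B$ with $s(0,0)=0$. Then all $z\in\mathcal G$ near $0$ with $b\in B$ satisfy $x=s(a,b)$, and (3.1) holds for these points.*

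*Proof.* For $b\in B$, the function $\psi:=-m_\delta(\cdot,b)$ is finite and convex, and $s(\cdot,b)$ is a continuous selection of $\partial\psi$. Hence $\nabla\psi=s(\cdot,b)$ on $U$.

Given $z$, let $a'$ minimize $\psi-\langle\cdot,x\rangle+\frac1{4r}\|\cdot-a\|^2$. Then

$$x':=x-\tfrac1{2r}(a'-a)\in\partial\psi(a').$$

Monotonicity of $\partial\psi$ gives $\|a'-a\|\le2r\|x-s(a,b)\|$. So $a'$ is near $0$ and $x'=s(a',b)$. Minimality of $x'$ gives $f(x,b)\ge f(x',b)+\langle a',x-x'\rangle$. Adding (2.7) with $\xi=x'$, we obtain

$$2r\|x-x'\|^2=\langle a'-a,x-x'\rangle\le r\|x-x'\|^2.$$

Thus $x'=x$ and $a'=a$, which means that $x=s(a,b)$.

Let $\kappa>0$ be a Lipschitz constant of $s$. For $\xi$ near $0$, put $a'':=a+(\xi-x)/\kappa\in U$. Then

$$\begin{aligned}f(\xi,b)&\ge\langle a'',\xi\rangle-\psi(a'')\\&\ge\langle a'',\xi\rangle-\psi(a)-\langle x,a''-a\rangle-\tfrac\kappa2\|a''-a\|^2\\&=f(x,b)+\langle a,\xi-x\rangle+\tfrac1{2\kappa}\|\xi-x\|^2.\qquad∎\end{aligned}$$

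**Lemma 5.2.** *SOQC and uniform growth imply the second-order subdifferential condition (2.4).*

*Proof.* Let $v\in\mathcal D(Ad)$. With $\sigma$ from (3.1), put $\zeta:=Hd+A^Tv$ and $\alpha:=\zeta-2\sigma d$. Take regular normals $(v_k,-w_k)\to(v,-Ad)$ to $\operatorname{gph}\partial g$ at points $(y_k,u_k)\to0$. Then $z_k:=(A^Tu_k,y_k,0,u_k)$ belongs to $\mathcal G$.

Fix a large $k$. For $t>0$, let $x_t$ minimize $f(\cdot,y_k)-\langle A^Tu_k+t\alpha,\cdot\rangle$ over a small fixed closed ball around $0$. Comparing its value with the value at $0$, and using (3.1) at $z_k$, we get

$$\sigma\|x_t\|^2\le t\langle\alpha,x_t\rangle.$$

For small $t$, the point $x_t$ is therefore interior. By Lemma 4.1(c), it has a small multiplier $u_t$. By Lemma 4.1(a), the quotients $(x_t,u_t-u_k)/t$ are bounded by a constant independent of $k$. Let $(\dot x_k,\dot u_k)$ be a cluster point as $t\downarrow0$. Then $(A\dot x_k,\dot u_k)$ is tangent to $\operatorname{gph}\partial g$ at $(y_k,u_k)$, and

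$$\sigma\|\dot x_k\|^2\le\langle\alpha,\dot x_k\rangle,\qquad\alpha=\nabla^2_{xx}L(0,u_k)\dot x_k+A^T\dot u_k,\qquad\langle v_k,A\dot x_k\rangle\le\langle w_k,\dot u_k\rangle.$$

Now pass to a cluster point $(\dot x,\dot u)$ as $k\to\infty$. The last two relations give $\langle\zeta,\dot x\rangle\le\langle\alpha,d\rangle$. Together with the first, this yields

$$\langle\zeta,d\rangle-2\sigma\|d\|^2=\langle\alpha,d\rangle\ge\langle\alpha+2\sigma d,\dot x\rangle\ge\sigma\|\dot x\|^2+2\sigma\langle d,\dot x\rangle\ge-\sigma\|d\|^2.$$

This is (2.4). ∎

We can now prove the main theorem. Assertions (i)–(viii) are numbered as in [20, Theorem 5.1].

**Theorem 5.1.** *Let $(\bar x,\bar u)\in S(0,0)$, and consider the following assertions.*

**(i)** *$S$ has the Aubin property at the origin for $(\bar x,\bar u)$.*

**(ii)** *SOQC and the kernel condition (2.3) hold.*

**(iii)** *SOQC and the second-order subdifferential condition (2.4) hold.*

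**(iv)** *SOQC holds and $\bar x$ is tilt-stable.*

**(iv′)** *SOQC holds and $\bar x$ is fully stable.*

**(v)** *$(\bar x,\bar u)$ is strongly regular.*

**(vi)** *Nondegeneracy holds and $\bar x$ is fully stable.*

**(vii)** *$(\bar x,\bar u)$ is fully stable.*

**(viii)** *$\Phi$ is strongly metrically regular at $(\bar x,\bar u)$ for the origin.*

*These assertions are related as follows.*

**(A)** *Assertions (i) and (ii) are always equivalent.*

**(B)** *Let $\bar x$ be a local minimizer of (1.1), and let $g$ be twice epi-differentiable at $\bar y$ for $\bar u$, as is the case under (A1). Then (i), (ii), (iii), (iv′), (v), (vii) and (viii) are equivalent, and they imply (iv) and (vi).*

**(C)** *Let $\bar x$ be a local minimizer of (1.1), and let $g$ be $\mathcal C^2$-cone reducible at $\bar y$. Then all the assertions are equivalent.*

*Proof.* **(A)** By the sum rule in (F1), the coderivative of $\Phi$ at the reference point, applied to $(d,-v)$, contains $0$ exactly when

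$$Hd+A^Tv=0,\qquad v\in\mathcal D(Ad).$$

By (F1), assertion (i) says that this system has only the zero solution. Condition (2.3) says that every solution has $d=0$. SOQC says that every solution with $d=0$ has $v=0$. This proves (A).

**(B)** Let $(*)$ denote SOQC together with uniform growth. We have

$$(*)\Rightarrow\text{(iii)}\Rightarrow\text{(ii)}\Leftrightarrow\text{(i)}\Rightarrow(*).$$

The first implication is Lemma 5.2. The second follows by taking the inner product with $d$. The last follows from (A) and Theorem 3.1.

Suppose that these equivalent conditions hold. Let $z,z'\in\mathcal G$ be near $0$ and have the same $(a,b)$. Adding the two inequalities (3.1) gives $x=x'$, and Lemma 4.1(a) gives $u=u'$. Together with (i), this shows that $S$ has a single-valued Lipschitzian localization $(x(a,b),u(a,b))$. That is (viii).

For every small $\delta$ and all $(a,b)$ close enough to $0$, inequality (3.1) now gives

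$$M_\delta(a,b)=\{x(a,b)\},\qquad\widehat M_\delta(a,b)=\{(x(a,b),u(a,b))\}.$$

The function $m_\delta$ is Lipschitzian by (2.6). Hence (iv), (iv′) and (vii) hold, and so does (vi) by Lemma 4.1(b).

It remains to prove the converses. Clearly (viii) implies (i), and (v) is equivalent to (viii) by (F3). Assertion (iv′) implies $(*)$ by Lemma 5.1. Finally, assume (vii) and apply Lemma 5.1 to the first component of $\widehat M_\delta$. Every $z\in\mathcal G$ near $0$ then has $x\in M_\delta(a,b)$, so $(x,u)\in\widehat M_\delta(a,b)$. The graphs of $S$ and $\widehat M_\delta$ therefore coincide near $0$, which gives (viii).

**(C)** Part (B) applies by Lemma 3.1. By Lemma 4.2(a), (vi) implies (iv). Assume (iv). Lemma 5.1 with $B=\{0\}$ gives (3.1) for $b=0$, and Lemma 4.1(b) gives nondegeneracy. Lemma 4.2(b) now yields $(*)$. ∎

In [20, Theorem 5.1], assertion (iv) is stated to be equivalent to (i) under (A1) alone. The following example shows that this is not so.

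**Example 5.1.** Let $n=1$, $m=2$, $\bar x=0$, $\bar u=0$, and

$$h=0,\qquad F(x)=(x,-x),\qquad g(y)=\tfrac12(y_1)_+^2+\tfrac12(y_2)_+^2.$$

Then $\varphi(x)=x^2/2$, so $\bar x$ is a tilt-stable minimizer. Since $\nabla g$ is Lipschitzian, $\mathcal D(0)=\{0\}$ and SOQC holds.

For each $y$ and all small $w$, we have $g(y+w)=g(y)+\langle\nabla g(y),w\rangle+q_y(w)$, where $q_y$ is continuous and positively homogeneous of degree two. The second-order difference quotients thus converge to $2q_y(d)$, and the parabolic ones to $\langle\nabla g(y),w\rangle+2q_y(d)$. So (A1) holds at every point.

For $b=(-t,-t)$ with $t>0$, system (1.3) reduces to

$$a=(x-t)_+-(-x-t)_+.$$

Hence $(0,0)\in S(0,b)$, while the only point of $S(t^2,b)$ has $x=t+t^2$. Letting $t\downarrow0$ shows that the Aubin property fails.

We turn to the two further characterizations in [20, Theorem 5.2]. Let $P$ be the proximal mapping of $g$. Let $\partial_BP$ be the set of limits of its Jacobians at points tending to $\bar y+\bar u$, and let $\mathcal JP$ be the convex hull of this set, that is, Clarke's generalized Jacobian. Define

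$$\Gamma(y):=\inf\{\langle y,e-y\rangle\mid y=Ue,\ U\in\mathcal JP\},$$

$$Z(x,u):=\big(\nabla_xL(x,u),\ P(F(x)+u)-F(x)\big).$$

By Moreau's identity, the second component of $Z$ equals $u-\operatorname{Prox}_{g^*}(F(x)+u)$. Of assumption **(A2)** in [20] we need only the following part: there is $W\in\partial_BP$ such that the infimum defining $\Gamma(y)$ is attained with $U=W$ whenever $\Gamma(y)<\infty$.

**Theorem 5.2.** *In the setting of Theorem 5.1(B), assume also (A2). Then the Aubin property of $S$ is equivalent to each of the following assertions.*

**(ix)** *SOQC holds, and $\langle Hd,d\rangle+\Gamma(Ad)>0$ for all $d\ne0$.*

**(x)** *Every matrix in the generalized Jacobian $\mathcal JZ(\bar x,\bar u)$ is nonsingular.*

*Proof.* The mapping $P$ is the gradient of a convex function, so its Jacobians $J$ are symmetric and positive semidefinite. The graph of $\partial g$ is parametrized by $\omega\mapsto(P(\omega),\omega-P(\omega))$. At a point of differentiability, its tangent cone is the range of $(J,I-J)$, and every vector $(e-Je,-Je)$ is orthogonal to this range. Passing to the limit gives

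$$e-Je\in\mathcal D(Je)\quad\text{for all }J\in\partial_BP,\ e\in\mathbb R^m.\tag{5.1}$$

(iii)⇒(ix). If $\Gamma(Ad)<\infty$, then (A2) gives $e$ with $We=Ad$ and $\Gamma(Ad)=\langle Ad,e-We\rangle$. Apply (5.1) and (2.4).

(ix)⇒(x). The mapping $(x,u)\mapsto(x,F(x)+u)$ is a diffeomorphism. Hence $\mathcal JZ(\bar x,\bar u)$ consists of the mappings

$$(d,w)\mapsto\big(Hd+A^Tw,\ U(Ad+w)-Ad\big),\qquad U\in\mathcal JP.\tag{5.2}$$

If $(d,w)$ lies in the kernel, then $\Gamma(Ad)\le\langle Ad,w\rangle=-\langle Hd,d\rangle$. So $d=0$, and thus $A^Tw=0$ and $Uw=0$. Since $U$ is a convex combination of positive semidefinite matrices from $\partial_BP$, one of them annihilates $w$. By (5.1), $w\in\mathcal D(0)$, and SOQC gives $w=0$.

(x)⇒(viii). In the variable $\omega=F(x)+b+u$, system (1.3) becomes

$$\widetilde Z(x,\omega):=\big(\nabla_xL(x,\omega-P(\omega)),\ P(\omega)-F(x)\big)=(a,b),\qquad u=\omega-P(\omega).$$

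The generalized Jacobian of $\widetilde Z$ at $0$ consists of the mappings

$$(d,e)\mapsto\big(Hd+A^T(e-Ue),\ Ue-Ad\big),\qquad U\in\mathcal JP.$$

If $(d,e)$ lies in the kernel of such a mapping, then $(d,e-Ad)$ lies in the kernel of (5.2), so $(d,e)=0$. By Clarke's inverse function theorem [7], a Lipschitzian mapping whose generalized Jacobian at a point contains only nonsingular matrices has a Lipschitzian local inverse there. Applying it to $\widetilde Z$ gives (viii). ∎

Theorems 5.1(C) and 5.2 together give [20, Corollary 5.1]. Example 5.1 satisfies (A2) with $W=I$, because there $\mathcal JP$ consists of the diagonal matrices with entries in $[\frac12,1]$. So the tilt characterization in [20, Theorem 5.2] also needs an additional hypothesis, such as cone reducibility.

## 6 Concluding Remarks

Local uniqueness of KKT solutions at a minimizer follows from the Aubin property by one maximization and one first-order variation. In Theorem 3.1, local minimality and twice epi-differentiability serve only to establish inequality (3.3) on a single small sphere.

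We have not determined whether twice epi-differentiability can be dropped. That question is closely tied to the general form of the conjecture in [11]. The argument also does not cover arbitrary KKT points of cone reducible problems, which are treated topologically in [16].
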